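\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathrm P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\dd}{\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pto}{\stackrel{\mathrm p}{\rightarrow}}
\newcommand{\wk}[1]{\|#1\|_{\mathrm w}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cond}{Condition}

\begin{document}

\title{\Large\bf Time-Reversed Wild Bootstrap Confidence Bands\\
for Multiplicative Hazards Models\\ with Many Adaptively Chosen Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We construct simultaneous confidence bands of width $O_p(n^{-1/2})$ for the cumulative hazard in Cox models with $p=o(n/\log^2 n)$ covariates. Covariates, censoring and left-truncation may depend on the history of the whole cohort in an unknown way, and no sparsity is assumed. We require bounded linear predictors, covariates of norm $O(\sqrt p)$ and large, well-conditioned risk sets, and the bands stop before the end of follow-up. The method passes through the events in reverse order and weights them with complex multipliers. One band has at least the nominal level asymptotically. Another is asymptotically exact if a single scalar variance stabilizes. Under the same conditions, Breslow's estimator can lose its root-$n$ rate as soon as $p\to\infty$. We also show that the order in which information arrives matters. Well-conditioned risk sets after the period of interest suffice for width $n^{-1/2}$, whereas well-conditioned risk sets at the start alone can leave an unavoidable width of order $\sqrt{p/n}$.
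\end{abstract}

\section{Introduction}

Simultaneous confidence bands in the regression model of Cox (1972) are usually calibrated by the wild bootstrap. The technique goes back to Lin, Wei and Ying (1993) and Lin, Fleming and Wei (1994), and Beyersmann et al.\ (2013) admitted general multipliers in a competing risks setting. Dobler, Pauly and Scheike (2018) moved the multipliers into the score equations and justified the resulting bands by martingale arguments; see Dietrich et al.\ (2023) for a general theory. These arguments take place in the model of Andersen and Gill (1982), where the counting process of subject $i=1,\dots,n$ has the intensity
\begin{equation}\label{eq:cox}
Y_i(t)\lambda_0(t)\exp(X_i(t)'\beta_0).
\end{equation}
The merit of this model is that the at-risk indicators $Y_i$ and the covariates $X_i$ only have to be predictable. Entry, censoring and treatment may react to everything that has happened in the cohort. The number $p$ of covariates, however, is fixed in this theory. We ask how much of its generality survives when $p$ grows with $n$.

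There are two obstacles. The first is nonlinearity, which gives plug-in estimators a bias of order $p/n$ and limits them to $p=o(\sqrt n)$. For independent observations this barrier has been overcome in several ways. The jackknife reaches nearly $p=n^{2/3}$ for Z-estimators (Lin, Su et al., 2024). The iterated bootstrap reaches any power of $n$ below one for sufficiently smooth functionals (Koltchinskii, 2022). Chang and Kuchibhotla (2026) reach $p=o(n/\log^2n)$ for precision matrices and linear regression. Available results for high-dimensional Cox models assume independent subjects together with sparsity (Fang, Ning and Liu, 2017) or Gaussian covariates (Zhang et al., 2022).

The second obstacle is adaptivity. Even in a linear model, a design that reacts to earlier responses can inflate the error of a single contrast by the factor $\sqrt p$ (Lattimore, 2023; Lin, Ying et al., 2023). Predictable reweighting is a remedy in linear models (Deshpande et al., 2018). Its counterpart for generalized linear models (Lin, Khamaru and Wainwright, 2025) uses the assignment probabilities and a pilot estimator with error $o_p(n^{-1/4})$, which without sparsity leads back to $p=o(\sqrt n)$. We know of no method for the Cox model that overcomes both obstacles.

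Our main result is such a method. Suppose that the linear predictors are bounded, the covariates have norm $O(\sqrt p)$, and the risk sets are large and well-conditioned (Condition~\ref{cond}). Then we obtain valid bands of width $O_p(n^{-1/2})$ for $p=o(n/\log^2n)$, on an interval that ends before follow-up does. The rule that produces the design need not be known, and the information matrix need not converge. Since a nonsingular risk set requires $p<n$, the range of dimensions is the largest possible up to the factor $\log^2n$. A lower bound shows that the condition on the risk sets cannot be replaced by the classical condition on the total information.\\

\noindent{\bf In which order should the events be used?} We start from the resampled score equations of Dobler, Pauly and Scheike (2018) and make two changes. The multipliers are complex, which removes the effect of nonlinearity. The equations are solved by stochastic approximation from the last event to the first, which removes the effect of adaptivity. The real parts of the replicates then give the centre of the band, and the imaginary parts give its width.

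Both changes have precursors. Imaginary noise was used to cancel bias by Stefanski (1989). Averaged and randomly weighted stochastic approximation are due to Polyak and Juditsky (1992) and Fang, Xu and Yang (2018). Reversing a composition of random maps is the idea behind coupling from the past (Propp and Wilson, 1996; Diaconis and Freedman, 1999). Jain et al.\ (2021a,b) process data in reverse order to obtain error bounds in system identification, and the weights of Deshpande et al.\ (2018) obey a linear recursion similar to \eqref{eq:h} below. Our contribution is to show that the combination produces exact martingales in a nonlinear model with a predictable design, and to control these martingales in nearly linear dimension.\\

Section~\ref{sec:frame} fixes the notation and states the conditions. Section~\ref{sec:main} explains why the classical bands fail, describes the new procedure, and gives the theorems on its validity and on the limits of any procedure. Section~\ref{sec:disc} contains a discussion. The proofs are collected in the Appendix.

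\section{Large sample framework in the Cox model}\label{sec:frame}

Let $N_1,\dots,N_n$ be counting processes on $[0,\tau]$ without common jumps. They have the intensities \eqref{eq:cox} with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions, and $M_i$ denotes the compensated version of $N_i$. The processes $Y_i\in\{0,1\}$ and $X_i\in\R^p$ are predictable and locally bounded. Events may recur. The dimension $p$, the parameter $\beta_0$, the cumulative baseline hazard $\Lambda_0(t)=\int_0^t\lambda_0(s)\dd s$ and the design may all change with $n$.

We write $N=\sum_iN_i$ and $\nu=N(\tau)$. The event times are $T_1<\dots<T_\nu$, and $I_k$ is the subject with an event at $T_k$. We put $T_0=0$ and $T_k=\infty$ for $k>\nu$. For $\beta\in\CC^p$ let
\begin{align*}
S_0(t,\beta)&=\sum_iY_i(t)e^{X_i(t)'\beta},&
\pi_i(t,\beta)&=Y_i(t)e^{X_i(t)'\beta}/S_0(t,\beta),\\
E(t,\beta)&=\sum_i\pi_i(t,\beta)X_i(t),&
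V(t,\beta)&=\sum_i\pi_i(t,\beta)X_i(t)X_i(t)'-E(t,\beta)E(t,\beta)'.
\end{align*}
A prime denotes transposition without conjugation, and $\|\cdot\|$ is the Euclidean or the operator norm. Integrands are set to zero when nobody is at risk. The band will cover $[0,\tau_0]$, where $0<\tau_0<\tau$.

\begin{cond}\label{cond}
There is a known constant $L\ge1$ such that, with probability tending to one, the following three statements hold for all $t\in(0,\tau]$:
\begin{itemize}
\item[(a)] at least $n/L$ subjects are at risk, and each of them satisfies $|X_i(t)'\beta_0|\le L$ and $\|X_i(t)\|^2\le Lp$;
\item[(b)] $\|E(t,\beta_0)\|\le L$ and $\|V(t,\beta_0)\|\le L$;
\item[(c)] the smallest eigenvalue of $V(t,\beta_0)$ is at least $1/L$.
\end{itemize}
Furthermore,
\begin{itemize}
\item[(d)] $\Lambda_0(\tau_0)\ge1/L$, $\Lambda_0(\tau)-\Lambda_0(\tau_0)\ge1/L$ and $\Lambda_0(\tau)\le L$;
\item[(e)] $p\log^2n/n\to0$.
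\end{itemize}
\end{cond}

Unlike Condition VII.2.1 of Andersen et al.\ (1993), parts (a)--(c) are bounds and involve no limits. For an example, take i.i.d.\ time-fixed covariates that obey the two bounds in (a) and have $\|\EE X_iX_i'\|\le L$. Suppose that every slab of some fixed width has probability at most $1/(4L)$. By the matrix Chernoff bound and the Vapnik--Chervonenkis inequality, with probability tending to one, $\|n^{-1}\sum_iX_iX_i'\|$ is bounded and no such slab contains more than $n/(2L)$ of the $X_i$. Then (b) and (c) hold with a larger constant under \emph{every} censoring and truncation scheme that keeps $n/L$ subjects at risk.

\section{Wild bootstrap procedures and main theorems}\label{sec:main}

\subsection{Why the classical bands fail}

Let $\hat\beta$ maximize the partial likelihood, and let $\hat\Lambda_0(t)=\sum_{T_k\le t}1/S_0(T_k,\hat\beta)$ be Breslow's estimator. With one real multiplier $W_k$ of mean one and variance one per event, the scheme of Dobler, Pauly and Scheike (2018) reads
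\begin{equation}\label{eq:dps}
\sum_{k=1}^\nu W_k\{X_{I_k}(T_k)-E(T_k,\hat\beta^*)\}=0,\qquad
\hat\Lambda_0^*(t)=\sum_{T_k\le t}\frac{W_k}{S_0(T_k,\hat\beta^*)}.
\end{equation}
This scheme and the direct wild bootstrap both lead to a band around $\hat\Lambda_0$. It is this centre that has to be changed.

\begin{prop}\label{prop:breslow}
Let $p\log^2n/n\to0$, and let $\varepsilon=\varepsilon_n\in(0,1]$ satisfy $\varepsilon^2p\to\infty$. There are recurrent event models satisfying Condition~\ref{cond} with $L=4$, $\tau_0=2$ and $\tau=3$, in which the $Y_i$ are nonrandom, each $X_i(t)$ stays within distance $\varepsilon$ of a nonrandom vector, and
$$\sqrt n\{\hat\Lambda_0(\tau_0)-\Lambda_0(\tau_0)\}\pto-\infty .$$
\end{prop}

In these models, every band of width $O_p(n^{-1/2})$ that contains $\hat\Lambda_0$ has coverage tending to zero. This can happen however slowly $p$ diverges, and with $\varepsilon\to0$, so that the design stabilizes.

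\subsection{Solving the resampled score equations backwards in time}

Let $W_k=2e^{\mathrm i\theta_k}$, where the $\theta_k$ are i.i.d.\ with density $(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$ and independent of $\mathcal F_\tau$. Then $\EE W_k=1$ and $\EE W_k^j=0$ for $j\ge2$. Hence
\begin{equation}\label{eq:W}
\EE f(W_k)=f(0)+\frac{\dd f}{\dd w}(0)\qquad\text{for every $f$ holomorphic on }\{|w|<3\}.
\end{equation}
The variables $G_k=\im W_k/\sqrt2$ are ordinary wild bootstrap multipliers with mean zero and variance one.

Let $\Pi_k$ be the Euclidean projection of $\CC^p$ onto the closed convex set
$$D_k=\big\{\beta:\ |\re X_i(T_k)'\beta|\le L+1\text{ and }|\im X_i(T_k)'\beta|\le\tfrac14\text{ whenever }Y_i(T_k)=1\big\}.$$
The function $S_0(T_k,\cdot)$ has no zero in $D_k$. With the step size $\gamma=(np)^{-1/2}$, we replace \eqref{eq:dps} by
\begin{align}
\beta^*_\nu&=0,\qquad
\beta^*_{k-1}=\Pi_{k-1}\big(\beta_k^*+\gamma W_k\{X_{I_k}(T_k)-E(T_k,\beta_k^*)\}\big),\quad k=\nu,\dots,2,\label{eq:rec}\\
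\Lambda^*(t)&=\sum_{T_k\le t}\frac{W_k}{S_0(T_k,\beta^*_k)}.\nonumber
\end{align}
We repeat this with $B$ independent multiplier sequences, where $B\to\infty$ and $B\le n$ throughout. From the replicates $\Lambda^*_1,\dots,\Lambda^*_B$ we form
$$\tilde\Lambda_0(t)=\frac1B\sum_{r=1}^B\re\Lambda^*_r(t),\qquad
\hat\sigma^2(t)=\frac n{2B}\sum_{r=1}^B\{\im\Lambda^*_r(t)\}^2 .$$

The idea behind the construction is as follows. Define
\begin{equation}\label{eq:Phi}
\Phi_k(\beta)=\Pi_k\beta+\gamma W_k\{X_{I_k}(T_k)-E(T_k,\Pi_k\beta)\},\qquad
\Psi_{k,m}=\Phi_{k+1}\circ\dots\circ\Phi_m,
\end{equation}
with $\Psi_{k,k}$ the identity. Then $\beta_k^*=\Pi_k\Psi_{k,\nu}(0)$. The maps contract, so the starting value $0$ can be replaced by the unknown $\beta_0$. Now let $m$ increase in $\Psi_{k,m}(\beta_0)$. The newest event enters through the innermost map. That map is evaluated at $\beta_0$, where the score has conditional mean zero, and all outer maps are already known. By \eqref{eq:W}, a holomorphic function of $\Psi_{k,m}(\beta_0)$ is therefore a martingale in $m$ for as long as the projections are inactive. The function may be chosen in the light of everything that happened up to $T_k$. The Appendix makes this argument precise.

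\subsection{Consistency and confidence bands}

Define $h(t)=h_k$ for $T_{k-1}<t\le T_k$, where $h_1=0$ and
\begin{equation}\label{eq:h}
h_{k+1}=\{I-\gamma V(T_k,\beta_0)\}h_k+\gamma\dot g_k,\qquad \dot g_k=-E(T_k,\beta_0)/S_0(T_k,\beta_0).
\end{equation}
The process $h$ is predictable. With $S_0$, $E$ and $V$ evaluated at $\beta_0$, consider the local martingale and its predictable variation
\begin{equation}\label{eq:Z}
Z_n(t)=\sqrt n\sum_{i=1}^n\int_0^t\Big\{\frac1{S_0}+h'(X_i-E)\Big\}\dd M_i,\qquad
\sigma_n^2(t)=n\int_0^t\Big\{\frac1{S_0}+S_0\,h'Vh\Big\}\dd\Lambda_0 .
\end{equation}

\begin{thm}\label{thm:rep}
Under Condition~\ref{cond},
$$\sup_{t\le\tau_0}\big|\sqrt n\{\tilde\Lambda_0(t)-\Lambda_0(t)\}-Z_n(t)\big|\pto0
\qquad\text{and}\qquad\sup_{t\le\tau_0}|\hat\sigma^2(t)-\sigma_n^2(t)|\pto0 .$$
There is a constant $C$, depending only on $L$, such that with probability tending to one $1/C\le\sigma_n^2(\tau_0)\le C$ and the jumps of $Z_n$ are at most $C\sqrt{p/n}$ in absolute value. Moreover, $\sup_{t\le\tau_0}|\tilde\Lambda_0(t)-\Lambda_0(t)|=O_p(n^{-1/2})$.
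\end{thm}

The estimation error is thus asymptotically a martingale in $t$, as it is for the Nelson--Aalen estimator. This leads to two bands. Fix $\alpha\in(0,1)$, and let $k_\alpha$ be the $(1-\alpha)$ quantile of the Kolmogorov distribution. For a continuous function $\psi:[0,\infty)\to(0,\infty)$, let $c^*_\alpha$ be the empirical $(1-\alpha)$ quantile of
$$\sup_{t\le\tau_0}\frac{\sqrt{n/2}\,|\im\Lambda^*_r(t)|}{\psi(\hat\sigma^2(t))},\qquad r=1,\dots,B.$$
The choice $\psi=1$ gives constant width, and $\psi(u)=1+u$ gives the shape of Hall and Wellner (1980). We say that a sequence of random variables \emph{stabilizes} if it differs by $o_p(1)$ from a nonrandom sequence that is bounded away from zero.

\begin{thm}\label{thm:band}
Assume Condition~\ref{cond}.
\begin{itemize}
\item[(a)] Without further assumptions,
$$\liminf_{n\to\infty}\PP\Big(|\tilde\Lambda_0(t)-\Lambda_0(t)|\le k_\alpha\frac{1+\hat\sigma^2(t)}{\sqrt n}\text{ for all }t\le\tau_0\Big)\ge1-\alpha .$$
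\item[(b)] If $\sigma_n^2(\tau_0)$ stabilizes, then
$$\lim_{n\to\infty}\PP\Big(|\tilde\Lambda_0(t)-\Lambda_0(t)|\le c^*_\alpha\frac{\psi(\hat\sigma^2(t))}{\sqrt n}\text{ for all }t\le\tau_0\Big)=1-\alpha .$$
\end{itemize}
In both cases the band has maximal width $O_p(n^{-1/2})$.
\end{thm}

The hypothesis in (b) concerns a single number. The next result derives it from stability assumptions of the classical kind, with no rate of convergence.

\begin{prop}\label{prop:var}
Assume Condition~\ref{cond}. Let $s_0$, $e$ and $v$ be nonrandom functions, possibly depending on $n$, such that $|S_0/n-s_0|+\|E-e\|+\|V-v\|\pto0$ at $\beta_0$, uniformly on $(0,\tau]$. Suppose that $v^{-1}e/s_0$ has total variation $O(1)$. Then $\sigma_n^2(\tau_0)$ stabilizes, and
$$\sigma_n^2(\tau_0)=\int_0^{\tau_0}\frac{1+e'v^{-1}e}{s_0}\,\dd\Lambda_0+o_p(1).$$
\end{prop}

In particular, the band in (b) is asymptotically exact in the models constructed for Proposition~\ref{prop:breslow} with $\varepsilon\to0$, where one can take $e=0$ and $v=I$.

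\subsection{More on inference, and its limits}

For a covariate value $x$ with $\|x\|=O(1)$, replacing $X_i$ by $X_i-x$ preserves Condition~\ref{cond} with a larger constant. This gives bands for $\Lambda_0e^{x'\beta_0}$ and for the survival function $\exp(-\Lambda_0e^{x'\beta_0})$. Because the filtration is arbitrary, the theorems also apply to each transition of a multi-state model that satisfies Condition~\ref{cond}.

The same replicates yield inference on hazard ratios. Let $\bar\beta^*_r$ be the mean of $\beta_1^*,\dots,\beta^*_{N(\tau_0)}$ in replicate $r$. For a nonrandom unit vector $c\in\R^p$, put
$$\tilde\beta=\frac1B\sum_{r=1}^B\re\bar\beta_r^*,\qquad \hat s_c^2=\frac1{2B}\sum_{r=1}^B(\im c'\bar\beta_r^*)^2 .$$
Let $\sigma^2_{n,c}=n\int_0^{\tau_0}S_0\,h'Vh\,\dd\Lambda_0$, where $h$ now solves \eqref{eq:h} with $\dot g_k=c/n$.

\begin{thm}\label{thm:beta}
Under Condition~\ref{cond}, $c'(\tilde\beta-\beta_0)=O_p(n^{-1/2})$. If $\sigma^2_{n,c}$ stabilizes, then $c'(\tilde\beta-\beta_0)/\hat s_c$ is asymptotically standard normal.
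\end{thm}

For fixed $p$ it is enough that the total information $\int_0^\tau VS_0\,\dd\Lambda_0$ is nondegenerate, no matter when it accrues. Our last theorem shows that this changes when $p$ grows.

\begin{thm}\label{thm:arrow}
\begin{itemize}
\item[(a)] \emph{Late information suffices.} Assume Condition~\ref{cond}, but with part (c) required only for $t\in(\tau_0,\tau]$. There are an estimator $\check\Lambda_0$ and a constant $C$, depending only on $L$, such that for every $x>0$
$$\limsup_{n\to\infty}\PP\Big(\sup_{t\le\tau_0}|\check\Lambda_0(t)-\Lambda_0(t)|>x/\sqrt n\Big)\le C/x .$$
\item[(b)] \emph{Early information does not.} Let $2p\le n$, $\varepsilon\in(0,1]$, $\delta\in(0,\frac14]$, $\tau_0=2$ and $\tau=3$. There is a finite family of recurrent event models with the following properties.

In each model, parts (a), (b) and (d) of Condition~\ref{cond} hold surely with $L=4$, and part (c) holds for $t\le1$. The total information is nonrandom, and its eigenvalues are at least $n/4$. The $Y_i$ are nonrandom, and each $X_i$ stays within distance $\varepsilon$ of a nonrandom function.

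Every confidence interval for $\Lambda_0(\tau_0)$ with level $1-\alpha$ throughout the family has, in some member of the family, length at least $\delta\varepsilon\sqrt{p/n}$ with probability at least $1-2\alpha-3\delta$.
\end{itemize}
\end{thm}

The members of the family in (b) differ both in their parameters and in their design rules, so it matters that the rule is unknown. The two-stage construction is in the spirit of the lower bounds of Lattimore (2023) and Lin, Ying et al.\ (2023) for linear models. For $\varepsilon=1$ the unavoidable width is of order $\sqrt{p/n}$. The value $\varepsilon=\sqrt{p/n}$ is the order by which a risk set mean fluctuates even for independent subjects, and it gives the width $p/n$. So if only the total information is controlled, no method can pass the barrier $p\asymp\sqrt n$.

\section{Discussion and open questions}\label{sec:disc}

Under Condition~\ref{cond}, predictability of the design is enough for root-$n$ confidence bands with almost as many covariates as subjects. The partial likelihood pools all events regardless of their order, and an adaptive design can exploit this. The recursion \eqref{eq:rec} evaluates each risk set at an estimate that is built from later events.

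The results have several limits. First, we claim no efficiency. For fixed $p$ and a stable design, the variance in Proposition~\ref{prop:var} is at least that of Breslow's estimator by the Cauchy--Schwarz inequality, with equality if $e=0$. Second, the events after $\tau_0$ are needed to forget the starting value, and we do not know whether a band on all of $[0,\tau]$ is possible in the same range of $p$. Third, the factor $\log^2n$ may not be sharp: one logarithm comes from forgetting the starting value, and the other from keeping all linear predictors close to the real axis. Finally, the procedure uses the constant $L$, and its finite sample behaviour has not been studied here.

\appendix
\section*{Appendix}
\section{Proofs}

Throughout, $C$ denotes positive constants that depend only on $L$. Except in the proof of Theorem~\ref{thm:arrow}(b), $n$ is sufficiently large. We put
$$\kappa=\gamma p\log n=\frac{\log n}{n\gamma}=\Big(\frac{p\log^2n}{n}\Big)^{1/2},\qquad\eta=\kappa^{1/4},\qquad\rho=e^{-\gamma/(4L)} .$$
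Then $\kappa\to0$, $\gamma p=o(\eta)$ and $\gamma\sum_{j\ge0}\rho^j\le C$. We abbreviate $s_k(\beta)=S_0(T_k,\beta)$, $E_k(\beta)=E(T_k,\beta)$ and $V_k(\beta)=V(T_k,\beta)$ for $k\ge1$, and we omit the argument $\beta_0$. Further,
$$\xi_k=X_{I_k}(T_k)-E_k,\qquad J_{k,l}=(I-\gamma W_{k+1}V_{k+1})\cdots(I-\gamma W_lV_l),\qquad \beta_{k,l}=\Psi_{k,l}(\beta_0),$$
with $J_{k,k}=I$. Expectation given $\mathcal F_\tau$ is denoted by $\EE^*$.

Lemmas~\ref{lem:local}--\ref{lem:adm} use Condition~\ref{cond}(c) only on $(\tau_1,\tau]$. Here $\tau_1=\tau_0$ in the proof of Theorem~\ref{thm:arrow}(a), and $\tau_1=0$ otherwise. An index $k\le\nu$ is \emph{late} if $T_k>\tau_1$. A time $t$ is \emph{regular} if parts (a) and (b) of the condition hold at $t$ and, in case $t>\tau_1$, part (c) holds as well. Let $\chi(t)$ be the indicator that $t$ and all event times before $t$ are regular. It is predictable.

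Let $C_1=2Le^L$ and $c_1=e^{-L}/(4L^2)$. Let $\Omega_n$ be the event that all times are regular, that $\nu\le C_1n$, and that each of $(0,\tau_0]$ and $(\tau_0,\tau]$ contains at least $2c_1n$ events. At regular times, $ne^{-L}/L\le S_0(t,\beta_0)\le ne^L$. Chebyshev's inequality for $\sum_i\int\chi\,\dd M_i$ therefore gives $\PP(\Omega_n)\to1$.

Let $\cG_{m-1}=\mathcal F_{T_m-}\vee\sigma(W_1,\dots,W_{m-1})$. This $\sigma$-field contains the first $m-1$ events, the time $T_m$, and the risk set and covariates at $T_m$. On $\{m\le\nu\}$, the label $I_m$ has the conditional probabilities $\pi_i(T_m,\beta_0)$ (Br\'emaud, 1981, Chapter II, Theorem T15), and $W_m$ is independent of $\cG_{m-1}$ and $I_m$. In particular,
\begin{equation}\label{eq:xi}
\EE(\xi_m\mid\cG_{m-1})=0,\qquad\EE(\xi_m\xi_m'\mid\cG_{m-1})=V_m .
\end{equation}
We use the inequality of Freedman (1975), applied to real and imaginary parts. If a complex martingale $(Q_m)$ starts at zero, has increments bounded by $b$ and has predictable variation at most $w$, then
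\begin{equation}\label{eq:freed}
\PP\big(\max_m|Q_m|\ge x\big)\le4\exp\{-x^2/(4w+4bx)\}.
\end{equation}

For a random vector $\Delta$ define $\wk{\Delta}=\sup_{\|u\|=1}(\EE|u'\Delta|^2)^{1/2}$. This norm satisfies $\wk{A\Delta}\le\|A\|\wk\Delta$ for nonrandom matrices $A$. It is the Euclidean norm for nonrandom vectors and the $L^2$ norm for scalars. The score $\xi_m$ may have length of order $\sqrt p$, but its weak norm is bounded. Part (ii) of the first lemma shows that the nonlinear terms preserve this gain.

\begin{lemma}\label{lem:local}
Fix the risk set and covariates at a regular time $T_k$.
\begin{itemize}
\item[(i)] For $\beta\in D_k$ we have $\|V_k(\beta)\|\le C$ and $\|\nabla(n/s_k)(\beta)\|\le C$. If $k$ is late, then also $\re\{\bar u'V_k(\beta)u\}\ge\|u\|^2/C$ for all $u\in\CC^p$.
\item[(ii)] Let $\beta$ be nonrandom with $|X_i(T_k)'(\beta-\beta_0)|\le\eta$ for all $i$ at risk. Let $\Delta$ be a random vector with $\|\Delta\|\le\eta/\sqrt{Lp}$. Then $\beta$ and $\beta+\Delta$ belong to $D_k$, and for both $F=E_k$ and $F=n/s_k$, with derivative $DF$,
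$$\wk{F(\beta+\Delta)-F(\beta)-DF(\beta_0)\Delta}\le C\eta\wk\Delta .$$
\end{itemize}
\end{lemma}

\begin{proof}
We suppress $T_k$, sum over the subjects at risk, and write $\pi_i=\pi_i(\beta_0)$ and $X_{ij}=X_i-X_j$. Condition~\ref{cond}(b) gives $\sum_i\pi_i|X_i'u|^2\le C\|u\|^2$. The derivatives are
\begin{equation}\label{eq:der}
DE_k(\beta)=V_k(\beta)=\frac12\sum_{i,j}\pi_i(\beta)\pi_j(\beta)X_{ij}X_{ij}',\qquad
\nabla\frac n{s_k}(\beta)=-\sum_i\frac{n\pi_i(\beta)}{s_k(\beta)}X_i .
\end{equation}

(i) On $D_k$, each $e^{X_i'\beta}$ has modulus in $[1/C,C]$ and argument in $[-\frac14,\frac14]$. The same is then true of $s_k(\beta)/n$. So $|\pi_i(\beta)|/\pi_i\in[1/C,C]$, and $\pi_i(\beta)\pi_j(\beta)$ has argument in $[-1,1]$. Its real part is thus at least $\pi_i\pi_j/C$. The claims follow from \eqref{eq:der} and the Cauchy--Schwarz inequality.

(ii) On the segment $\beta+x\Delta$, $0\le x\le1$, all linear predictors are within $2\eta\le\frac14$ of their true values. So the segment lies in $D_k$. Differentiation along line segments gives
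$$|\pi_i(\beta)-\pi_i|\le C\eta\pi_i,\qquad|\pi_i(\beta+x\Delta)-\pi_i(\beta)|\le C\pi_iy_i,\qquad
y_i=|X_i'\Delta|+\sum_j\pi_j|X_j'\Delta| .$$
The first bound implies $\|V_k(\beta)-V_k\|\le C\eta$. The second implies, for a unit vector $u$,
$$|u'\{V_k(\beta+x\Delta)-V_k(\beta)\}\Delta|^2\le
C\Big\{\sum_{i,j}\pi_i\pi_j(y_i+y_j)^2\Big\}\Big\{\sum_{i,j}\pi_i\pi_j|u'X_{ij}|^2|X_{ij}'\Delta|^2\Big\}.$$
The first brace is surely at most $C\|\Delta\|^2\le C\eta^2/p$. The second has expectation at most $Cp\wk\Delta^2$, because $\|X_{ij}\|^2\le4Lp$. The claim for $E_k$ now follows from
$$E_k(\beta+\Delta)-E_k(\beta)-V_k\Delta=\{V_k(\beta)-V_k\}\Delta+\int_0^1\{V_k(\beta+x\Delta)-V_k(\beta)\}\Delta\,\dd x .$$
The increments of the coefficients $n\pi_i(\cdot)/s_k(\cdot)$ in \eqref{eq:der} obey the same two bounds. So the argument applies to $n/s_k$, with the braces replaced by $\sum_i\pi_iy_i^2$ and $\sum_i\pi_i|X_i'\Delta|^2$.
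\end{proof}

\begin{lemma}\label{lem:contr}
On $\Omega_n$, the following statements hold conditionally on $\mathcal F_\tau$.
\begin{itemize}
\item[(i)] With probability at least $1-n^{-3}$, we have $\|J_{k,l}\|\le4\rho^{2(l-k)}$ for all late $k\le l\le\nu$.
\item[(ii)] $\EE^*\|\Psi_{k,\nu}(0)-\beta_{k,\nu}\|^2\le n^{-4}$ for all late $k\le\nu-c_1n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $j$ be late, let $y$ be a unit vector, and put $a=\bar y'V_jy\in[1/L,L]$. Then
$$\|(I-\gamma W_jV_j)y\|^2\le\exp(-2\gamma a\re W_j+4\gamma^2L^2).$$
Hoeffding's lemma gives $\EE e^{-x\re W_j}\le e^{-x+2x^2}$. With $q=1/(16\gamma L^3)$ and $\gamma\le1/(8L^3)$, we obtain
$$\EE^*\|(I-\gamma W_jV_j)y\|^{2q}\le\exp(-2q\gamma/L+8q^2\gamma^2L^2+4q\gamma^2L^2)\le\rho^{4q}.$$
The factors of $J_{k,l}$ are conditionally independent, so $\EE^*\|J_{k,l}y\|^{2q}\le\rho^{4q(l-k)}$. By Markov's inequality, $\|J_{k,l}y\|>2\rho^{2(l-k)}$ has probability at most $4^{-q}$. The unit sphere of $\CC^p$ has a $\frac12$-net with at most $25^p$ points. The total failure probability is therefore at most $(C_1n)^225^p4^{-q}$. This is below $n^{-3}$ because $q/(p+\log n)\to\infty$.

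(ii) Let $j$ be late and $\beta_1,\beta_2\in\CC^p$, and put $y=\Pi_j\beta_1-\Pi_j\beta_2$. Then $\Phi_j(\beta_1)-\Phi_j(\beta_2)=y-\gamma W_jAy$, where $A$ is an average of $V_j(\cdot)$ over a segment in $D_j$. We use $\EE W_j=1$, Lemma~\ref{lem:local}(i), and the fact that $\Pi_j$ is nonexpansive, and find
$$\EE^*\|y-\gamma W_jAy\|^2=\|y\|^2-2\gamma\re(\bar y'Ay)+4\gamma^2\|Ay\|^2\le(1-\gamma/C)\|\beta_1-\beta_2\|^2 .$$
Also, $\|\beta_0\|^2\le L\beta_0'V_\nu\beta_0\le L^3$. Iteration bounds the expectation in (ii) by $L^3\exp(-c_1n\gamma/C)$, and $n\gamma/\log n\to\infty$.
\end{proof}

Let $\cA_m$ be the event that
\begin{itemize}
\item[(A1)] $m\le\min(\nu,C_1n)$, and $T_1,\dots,T_m$ are regular;
\item[(A2)] $\|J_{k,j}\|\le4\rho^{2(j-k)}$ for all late $k\le j<m$;
\item[(A3)] $|X_i(T_l)'(\beta_{k,j}-\beta_0)|\le\eta$ for all late $k\le j<m$, all $l\le k$ and all $i$ at risk at $T_l$.
\end{itemize}
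These events decrease in $m$, and $\cA_m\in\cG_{m-1}$. The next lemma is the central step.

\begin{lemma}\label{lem:step}
On $\cA_m$, let $k<m$ be late and let $l\le k$. Then $\beta_{k,m-1}$ and $\beta_{k,m}$ lie in $D_l$. Let either $F=n/s_l$, or $F(\beta)=u'\beta$ with a $\cG_{m-1}$-measurable vector $u$ of norm at most one. Then $d=F(\beta_{k,m})-F(\beta_{k,m-1})$ satisfies
\begin{gather*}
\EE(d\mid\cG_{m-1})=0,\qquad|d|\le C\gamma\sqrt p\,\rho^{m-k},\qquad\wk d\le C\gamma\rho^{m-k},\\
\wk{d-\gamma W_m\nabla F(\beta_0)'J_{k,m-1}\xi_m}\le C\eta\gamma\rho^{m-k},
\end{gather*}
where the weak norms are taken conditionally on $\cG_{m-1}$.
\end{lemma}

\begin{proof}
We condition on $\cG_{m-1}$, so that only $(I_m,W_m)$ is random.

\emph{Nonrandom perturbations.} Let $\|\Delta\|<6\gamma\sqrt{Lp}$, and put $\Delta_j=\Psi_{j,m-1}(\beta_0+\Delta)-\beta_{j,m-1}$. We show by downward induction over the late indices $k\le m-1$ that
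\begin{equation}\label{eq:ind}
\|\Delta_k\|\le8\rho^{m-1-k}\|\Delta\|,\qquad\|\Delta_k-J_{k,m-1}\Delta\|\le C\eta\rho^{m-1-k}\|\Delta\| .
\end{equation}
This is trivial for $k=m-1$. Suppose that the first inequality holds for $j=k+1,\dots,m-1$. For these $j$ we have $\|\Delta_j\|\le48\gamma\sqrt{Lp}\le\eta/\sqrt{Lp}$. By (A3) and Lemma~\ref{lem:local}(ii), $\Pi_j$ fixes both $\beta_{j,m-1}$ and $\beta_{j,m-1}+\Delta_j$, and
$$\Delta_{j-1}=(I-\gamma W_jV_j)\Delta_j-\gamma W_jr_j,\qquad\|r_j\|\le C\eta\|\Delta_j\|,$$
where $r_j=E_j(\beta_{j,m-1}+\Delta_j)-E_j(\beta_{j,m-1})-V_j\Delta_j$. Solving this recursion gives
$$\Delta_k-J_{k,m-1}\Delta=-\gamma\sum_{j=k+1}^{m-1}W_jJ_{k,j-1}r_j .$$
By (A2), the norm of the right-hand side is at most
$$C\eta\gamma\sum_{j=k+1}^{m-1}\rho^{2(j-1-k)}\rho^{m-1-j}\|\Delta\|\le C\eta\rho^{m-1-k}\|\Delta\| .$$
This is the second inequality in \eqref{eq:ind}, with a constant that does not depend on $k$. The first follows from (A2) once $C\eta\le4$.

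By (A3) and Lemma~\ref{lem:local}(ii) again, $\beta_{k,m-1}+\Delta_k\in D_l$ for $l\le k$. No projection was active, so $\Delta\mapsto F(\Psi_{k,m-1}(\beta_0+\Delta))$ is holomorphic on the ball $\|\Delta\|<6\gamma\sqrt{Lp}$.

\emph{The actual perturbation.} Since $\beta_0\in D_m$, we have
$$\beta_{k,m}=\Psi_{k,m-1}(\beta_0+\gamma W_m\xi_m),\qquad\|\xi_m\|\le2\sqrt{Lp}.$$
Hence $\beta_{k,m}\in D_l$, and the bound on $|d|$ follows from \eqref{eq:ind} and Lemma~\ref{lem:local}(i). For fixed $I_m$ we have $d=f(W_m)$, where $f$ is holomorphic on $\{|w|<3\}$ and $f(0)=0$. The derivative of $f$ at zero is a $\cG_{m-1}$-measurable linear function of $\xi_m$. So \eqref{eq:W} and \eqref{eq:xi} give $\EE(d\mid\cG_{m-1})=0$.

Now repeat the induction for the random vector $\Delta=\gamma W_m\xi_m$, with $\wk\cdot$ in place of $\|\cdot\|$. The quantities $W_j$, $J_{k,j}$ and $\beta_{j,m-1}$ with $j<m$ are fixed by the conditioning. The sure bound on $\|\Delta_j\|$ that Lemma~\ref{lem:local}(ii) requires has just been proved, so $\wk{r_j}\le C\eta\wk{\Delta_j}$. Therefore \eqref{eq:ind} also holds in the weak norm, and $\wk\Delta\le2\gamma\sqrt L$ by \eqref{eq:xi}. Finally, $\wk{d-\nabla F(\beta_0)'\Delta_k}\le C\eta\wk{\Delta_k}$. This follows from Lemma~\ref{lem:local}(ii) for $F=n/s_l$ and is trivial for linear $F$. The two weak norm bounds follow.
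\end{proof}

\begin{lemma}\label{lem:adm}
$\PP(\Omega_n\setminus\cA_\nu)\le2n^{-3}$.
\end{lemma}

\begin{proof}
Fix $i\le n$ and $l\le k\le C_1n$. Put
$$Q_j=\sum_{m=k+1}^j1_{\cA_m}1\{k\text{ is late}\}\,Y_i(T_l)X_i(T_l)'(\beta_{k,m}-\beta_{k,m-1}).$$
By Lemma~\ref{lem:step}, this is a martingale whose increments and predictable variation are both bounded by $C\gamma p=C\kappa/\log n$. By \eqref{eq:freed},
$$\PP\big(\max_j|Q_j|\ge\eta\big)\le4\exp\{-\log n/(C\sqrt\kappa)\}.$$
There are at most $Cn^3$ triples $(i,l,k)$. So all these martingales stay below $\eta$, except with probability $n^{-3}$.

Suppose that they do, and that $\Omega_n$ and the event of Lemma~\ref{lem:contr}(i) occur. Then $\cA_1$ holds. If $\cA_m$ holds and $m<\nu$, the sums $Q_m$ telescope and give the inequalities in (A3) for $j=m$. So $\cA_{m+1}$ holds, and by induction so does $\cA_\nu$.
\end{proof}

From now on $\tau_1=0$, unless stated otherwise. We treat the cumulative hazard and the contrast together by setting
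$$g_k(\beta)=1/s_k(\beta),\ \ \omega_k=W_k,\qquad\text{or}\qquad g_k(\beta)=c'(\beta-\beta_0)/n,\ \ \omega_k=1,$$
respectively. In both cases $\nabla g_k(\beta_0)=\dot g_k$ and $\omega_kg_k(\beta_0)=W_kg_k(\beta_0)$. Put
$$a_k=g_k(\beta_0)+h_k'\xi_k,\qquad R=\max_{j\le N(\tau_0)}\Big|\sum_{k\le j}\{\omega_kg_k(\beta_k^*)-W_ka_k\}\Big| .$$
If the first $k-1$ event times are regular, then $\|h_k\|\le C/n$ by \eqref{eq:h}.

\begin{lemma}\label{lem:lin}
Let $R_1,\dots,R_B$ be the values of $R$ in the $B$ replicates. Then $(n/B)\sum_rR_r^2\pto0$.
\end{lemma}

\begin{proof}
For $k<m$ put $d_{k,m}=1_{\cA_m}\{g_k(\beta_{k,m})-g_k(\beta_{k,m-1})\}$, and let $H_m=\gamma\sum_{k<m}\omega_kJ_{k,m-1}'\dot g_k$. On $\Omega_n\cap\cA_\nu$ we have $g_k(\beta_{k,\nu})=g_k(\beta_0)+\sum_{m>k}d_{k,m}$. On this event, the sum in the definition of $R$ equals $Q^{(1)}_j+\dots+Q^{(4)}_j$, where
\begin{align*}
Q^{(1)}_j&=\sum_{k\le j}\omega_k\{g_k(\beta^*_k)-g_k(\beta_{k,\nu})\},&
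Q^{(2)}_j&=\sum_{m>j}\sum_{k\le j}\omega_kd_{k,m},\\
Q^{(3)}_j&=\sum_{m\le j}\Big\{\sum_{k<m}\omega_kd_{k,m}-1_{\cA_m}W_mH_m'\xi_m\Big\},&
Q^{(4)}_j&=\sum_{m\le j}1_{\cA_m}W_m(H_m-h_m)'\xi_m .
\end{align*}

\emph{First term.} On $\cA_\nu$ we have $\beta_{k,\nu}\in D_k$, and hence
\begin{equation}\label{eq:forget}
\|\beta_k^*-\beta_{k,\nu}\|\le\|\Psi_{k,\nu}(0)-\beta_{k,\nu}\| .
\end{equation}
The function $g_k$ has Lipschitz constant $C/n$ on $D_k$. By Lemma~\ref{lem:contr}(ii), the $L^2$ norm of $\max_{j\le N(\tau_0)}|Q_j^{(1)}|$ on $\Omega_n\cap\cA_\nu$ is at most $Cn^{-2}$.

\emph{Second term.} For fixed $j$, this is the terminal value of a martingale in $m$. By Lemma~\ref{lem:step}, its increments are bounded by $C\sqrt p/n=C\kappa/(\sqrt n\log n)$. Its predictable variation is at most
$$Cn^{-2}\sum_{m>j}\rho^{2(m-j)}\le C/(n^2\gamma)=C\kappa/(n\log n).$$
By \eqref{eq:freed} and a union bound over $j\le C_1n$, we have $\max_j|Q_j^{(2)}|\le\eta/\sqrt n$, except with probability $n^{-3}$.

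\emph{Third term.} This is a martingale in $j$. By the last bound of Lemma~\ref{lem:step}, each increment has $L^2$ norm at most $C\eta/n$. Doob's inequality gives $\EE\max_j|Q^{(3)}_j|^2\le C\eta^2/n$.

\emph{Fourth term.} We have $H_{m+1}=(I-\gamma W_mV_m)H_m+\gamma\omega_m\dot g_m$. So $U_m=H_m-h_m$ satisfies $U_1=0$ and
$$U_{m+1}=(I-\gamma V_m)U_m-\gamma(W_m-1)V_m(U_m+h_m)+\gamma(\omega_m-1)\dot g_m .$$
The last two summands have mean zero given $\mathcal F_\tau$ and $W_1,\dots,W_{m-1}$. As long as the event times are regular, it follows that
$$\EE^*\|U_{m+1}\|^2\le(1-\gamma/L)\EE^*\|U_m\|^2+C\gamma^2/n^2 .$$
Hence $\EE^*\|U_m\|^2\le C\gamma/n^2$ on the event (A1). By \eqref{eq:xi} and Doob's inequality, $\EE\max_j|Q_j^{(4)}|^2\le C\gamma/n$.

We have found an event $\Gamma\subset\Omega_n$ with $\PP(\Omega_n\setminus\Gamma)\le3n^{-3}$ and $n\EE(R^21_\Gamma)\to0$. Since $B\le n$, these events occur in all replicates simultaneously with probability tending to one. Markov's inequality completes the proof.
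\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
We multiply the integrands in \eqref{eq:Z} by $\chi$, which changes nothing on $\Omega_n$. Since $\|h\|\le C/n$ where $\chi=1$, the process $Z_n$ is then a square-integrable martingale with $\sigma_n^2(\tau_0)\le C$. Its integrands, including the factor $\sqrt n$, are bounded by $C\sqrt{p/n}$ for subjects at risk, and hence so are its jumps. On $\Omega_n$ we have $\sigma_n^2(\tau_0)\ge e^{-L}/L$. Doob's inequality gives $\sup_t|Z_n(t)|=O_p(1)$; here and below, $t\le\tau_0$.

Because $\sum_i\pi_i(X_i-E)=0$, we have on $\Omega_n$
$$Z_n(t)=\sqrt n\Big\{\sum_{T_k\le t}a_k-\Lambda_0(t)\Big\},\qquad[Z_n](t)=n\sum_{T_k\le t}a_k^2 .$$
The martingale $[Z_n]-\sigma_n^2$ has predictable variation at most $Cp/n$. Thus
\begin{equation}\label{eq:qv}
\sup_t\big|[Z_n](t)-\sigma_n^2(t)\big|\pto0 .
\end{equation}

Let $\overline w_k$ be the mean of $\re W_k$ over the replicates. These variables are independent, with mean one and variance $1/B$. By Lemma~\ref{lem:lin}, $\tilde\Lambda_0(t)=\sum_{T_k\le t}\overline w_ka_k+o_p(n^{-1/2})$ uniformly in $t$. On $\Omega_n$, Doob's inequality gives
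$$n\,\EE^*\sup_t\Big|\sum_{T_k\le t}(\overline w_k-1)a_k\Big|^2\le4[Z_n](\tau_0)/B\pto0 .$$
This proves the representation and the rate.

Let $Z_r^*(t)=\sqrt n\sum_{T_k\le t}G_ka_k$, computed from the multipliers of replicate $r$. Taking imaginary parts in Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:im}
\frac1B\sum_r\sup_t\big|\sqrt{n/2}\,\im\Lambda_r^*(t)-Z_r^*(t)\big|^2\pto0 .
\end{equation}
Given $\mathcal F_\tau$ and on $\Omega_n$, the process $B^{-1}\sum_r(Z_r^*)^2-[Z_n]$ is a martingale. Since the $G_k$ are bounded, its terminal variance is at most $C[Z_n](\tau_0)^2/B$. It therefore tends to zero uniformly. Together with \eqref{eq:qv} and \eqref{eq:im}, this proves the statement on $\hat\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
We keep the factor $\chi$. Continue $Z_n$ after $\tau_0$ by an independent Brownian motion, and let $\tilde Z_n(u)$ be its value at the first time its predictable variation exceeds $u$. That variation is continuous, and $Z_n$ is almost surely constant on the intervals where the variation is constant. Hence $\tilde Z_n$ is a martingale with predictable variation $u$ and jumps at most $C\sqrt{p/n}$, and
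$$Z_n(t)=\tilde Z_n(\sigma_n^2(t)),\qquad t\le\tau_0 .$$
By Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1), $\tilde Z_n$ converges weakly on compact intervals to a standard Brownian motion $\mathbb B$. Theorem~\ref{thm:rep} gives
\begin{equation}\label{eq:sup}
\sup_{t\le\tau_0}\frac{\sqrt n\,|\tilde\Lambda_0(t)-\Lambda_0(t)|}{\psi(\hat\sigma^2(t))}
=\sup_{u\le\sigma_n^2(\tau_0)}\frac{|\tilde Z_n(u)|}{\psi(u)}+o_p(1).
\end{equation}

(a) Take $\psi(u)=1+u$, and enlarge the range on the right-hand side to $[0,C]$. The weak limit of the resulting supremum is at most $\sup_{u\ge0}|\mathbb B(u)|/(1+u)$, which has the Kolmogorov distribution (Doob, 1949).

(b) By passing to subsequences, we may assume that $\sigma_n^2(\tau_0)\pto\sigma^2\in(0,\infty)$. Then \eqref{eq:sup} converges weakly to $K=\sup_{u\le\sigma^2}|\mathbb B(u)|/\psi(u)$. The distribution function of $K$ is continuous and strictly increasing on $[0,\infty)$.

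Given $\mathcal F_\tau$, the variables $K_r=\sup_t|Z_r^*(t)|/\psi([Z_n](t))$ are i.i.d. On $\Omega_n$, each $Z_r^*$ has independent increments that are bounded by $C\sqrt{p/n}$, and its variance function is $[Z_n]$. By \eqref{eq:qv} and the invariance principle for triangular arrays, the conditional law of $K_r$ converges in probability to the law of $K$. Since $B\to\infty$, so does the empirical law of $K_1,\dots,K_B$. By \eqref{eq:qv}, \eqref{eq:im} and Theorem~\ref{thm:rep}, the mean absolute difference between the $K_r$ and the suprema that define $c_\alpha^*$ is $o_p(1)$. Hence $c_\alpha^*$ converges in probability to the $(1-\alpha)$ quantile of $K$, and Slutsky's lemma applies.

The statement on the widths follows because $\sup_t\hat\sigma^2(t)$ and, in case (b), $c_\alpha^*$ are $O_p(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
We work on $\Omega_n$. Put $\varphi=-v^{-1}e/s_0$ and $y(t)=\|nh(t)-\varphi(t)\|$, so that $y\le C$. By \eqref{eq:h}, uniformly in $k<\nu$,
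$$y(T_{k+1})\le(1-\gamma/L)y(T_k)+\gamma\,o_p(1)+\|\varphi(T_{k+1})-\varphi(T_k)\| .$$
Summation gives $n^{-1}\int_0^\tau y\,\dd N=o_p(1)+O(1/(n\gamma))=o_p(1)$. The process $\chi y$ is bounded and predictable, so this integral differs from its compensator by $O_p(n^{-1/2})$. Hence $\int_0^\tau y\,\dd\Lambda_0\pto0$. Replacing $nh$ by $\varphi$ in \eqref{eq:Z} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
Take the second choice of $g_k$, and let $Z_n$ and $\sigma_n^2$ be as in \eqref{eq:Z} without the terms $1/S_0$. Then $Z_n(t)=\sqrt n\sum_{T_k\le t}a_k$, and $\sum_{k\le N(\tau_0)}g_k(\beta_k^*)=N(\tau_0)c'(\bar\beta^*-\beta_0)/n$. Lemma~\ref{lem:lin} and the steps in the proof of Theorem~\ref{thm:rep} give
$$\frac{N(\tau_0)}{\sqrt n}\,c'(\tilde\beta-\beta_0)=Z_n(\tau_0)+o_p(1),\qquad\frac{N(\tau_0)^2}n\,\hat s_c^2=\sigma_{n,c}^2+o_p(1).$$
On $\Omega_n$ we have $N(\tau_0)\ge2c_1n$ and $\sigma^2_{n,c}\le C$, and the jumps of $Z_n$ are at most $C\sqrt{p/n}$. This gives the rate. Asymptotic normality follows along subsequences from the time change in the proof of Theorem~\ref{thm:band}.
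\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arrow}(a)]
Now $\tau_1=\tau_0$. Let $w=\lfloor c_1n\rfloor$ and $\mathcal K=\{N(\tau_0)+1,\dots,N(\tau_0)+w\}$. From one run of \eqref{eq:rec} over the events after $\tau_0$, define
$$\check\Lambda_0(t)=\re\sum_{T_l\le t}\frac1w\sum_{k\in\mathcal K}\frac1{s_l(\Pi_l\beta_k^*)} .$$
Put $\check\Lambda_0=0$ if there are fewer than $w$ such events. We work on $\Omega_n\cap\cA_\nu$, whose probability tends to one. There $\beta_{k,\nu}\in D_l$. By \eqref{eq:forget}, Lemma~\ref{lem:local}(i) and Lemma~\ref{lem:contr}(ii), replacing $\Pi_l\beta_k^*$ by $\beta_{k,\nu}$ changes $\check\Lambda_0$ by $O_p(n^{-2})$, uniformly in $t$.

For fixed $l$ with $T_l\le\tau_0$,
$$\frac1w\sum_{k\in\mathcal K}\Big\{\frac1{s_l(\beta_{k,\nu})}-\frac1{s_l}\Big\}
=\sum_m\frac{1_{\cA_m}1\{T_l\le\tau_0\}}w\sum_{k\in\mathcal K,\,k<m}\Big\{\frac1{s_l(\beta_{k,m})}-\frac1{s_l(\beta_{k,m-1})}\Big\}.$$
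For $k<m$, the event $\{T_l\le\tau_0,\,k\in\mathcal K\}\cap\cA_m$ belongs to $\cG_{m-1}$. By Lemma~\ref{lem:step}, the right-hand side is a sum of at most $C_1n$ martingale differences, each with $L^2$ norm at most $Cn^{-2}$. Its $L^2$ norm is thus at most $Cn^{-3/2}$. The sum of the absolute values over $l\le C_1n$ has expectation at most $Cn^{-1/2}$.

It remains to consider $\sum_{T_l\le t}1/s_l-\Lambda_0(t)=\sum_i\int_0^t\chi S_0^{-1}\dd M_i$. By Doob's inequality, its supremum norm also has expectation at most $Cn^{-1/2}$. Markov's inequality completes the proof.
\end{proof}

The two remaining proofs share a design on $[0,1]$. Let $q=\lfloor n/(2p)\rfloor$. Exactly $n'=2pq\ge n/2$ subjects are at risk, and they remain at risk throughout $[0,3]$. They form $p$ groups of size $2q$. Up to time $1$, half of group $j$ has the covariate $\sqrt p\,\mathbf e_j$ and the other half has $-\sqrt p\,\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector.

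\begin{proof}[Proof of Theorem~\ref{thm:arrow}(b)]
The models are indexed by $\vartheta\in\{-1,1\}^p$ and $s\in\{-1,1\}$. Let $b=\delta/\sqrt q$ and $\beta_0=b\vartheta/\sqrt p$, and let $\lambda_0=1$ on $[0,1]$. Denote by $f_\pm$ the density of the data of group $j$ on $[0,1]$ when $\vartheta_j=\pm1$. The Kullback--Leibler divergence between $f_+$ and $f_-$ is $4qb\sinh b\le5\delta^2$. By Pinsker's inequality, $\mu=\int\min(f_+,f_-)\ge\frac12$.

At time $1$ the design draws conditionally independent signs $z_1,\dots,z_p$. The conditional mean of $z_j$ is
$$s\vartheta_j\min(f_+,f_-)/f_{\vartheta_j},$$
evaluated at the data of group $j$. On $(1,3]$ every subject has the covariate $\varepsilon z/\sqrt p$, and $\lambda_0=\exp(-s\varepsilon b\mu)$.

For $t\le1$ we have $S_0=n'\cosh b$, $\|E\|=\tanh b\le\frac14$ and $V=I-EE'$. For $t>1$ we have $\|E\|=\varepsilon$ and $V=0$. The stated properties of the models follow.

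Let $\PP_s$ be the law of the observations when $\vartheta$ is drawn uniformly. Under $\PP_s$, the groups are independent up to time $1$. The data of group $j$ and the sign $z_j$ have the joint density
$$\frac12\sum_{\vartheta_j=\pm1}\frac{f_{\vartheta_j}+z_js\vartheta_j\min(f_+,f_-)}2=\frac{f_++f_-}4,$$
which does not depend on $s$. After time $1$, each subject has the constant intensity $e^\zeta$, where
$$\zeta=\varepsilon b\Big(\frac1p\sum_{j=1}^pz_j\vartheta_j-s\mu\Big).$$
The variables $z_j\vartheta_j$ are independent with mean $s\mu$. So $|\zeta|\le\frac12$ and $\EE\zeta^2\le b^2/p$. Given $\vartheta$ and the past, the divergence of the later data from unit rate Poisson processes is $2n'(\zeta e^\zeta-e^\zeta+1)\le2n'\zeta^2$. Its expectation is at most $4\delta^2$. By Pinsker's inequality, both $\PP_1$ and $\PP_{-1}$ are within total variation distance $\sqrt2\delta$ of one common law. Their own distance is therefore at most $3\delta$.

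The two values of $\Lambda_0(2)$ differ by $2\sinh(\varepsilon b\mu)\ge\varepsilon b\ge\delta\varepsilon\sqrt{p/n}$. An interval with level $1-\alpha$ in every model contains both values with $\PP_1$-probability at least $1-2\alpha-3\delta$. The same bound holds for at least one component of this mixture.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:breslow}]
Let $\beta_0=0$ and $\lambda_0=1$. Let $A_j(t)$ be the number of events up to $t$ in the first half of group $j$, minus the number in the second half. Put $z_j=\operatorname{sign}A_j(1)$, and add $\varepsilon z/\sqrt p$ to all covariates after time $1$. Then $S_0=n'$, $V=I$ and $\|E\|\le\varepsilon$ at $\beta_0$, so Condition~\ref{cond} holds. Note that $p\to\infty$ and $q/\log^2n\to\infty$.

A common shift of the covariates does not affect the partial likelihood. In terms of $b_j=\sqrt p\,\beta_j$, its logarithm is $\sum_jb_jA_j(3)-\nu\log\sum_j\cosh b_j$ up to a constant, which is strictly concave. The score equations are
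$$\sinh\hat b_j=xy_j,\qquad y_j=\frac{pA_j(3)}\nu,\qquad x=\frac1p\sum_j\cosh\hat b_j .$$
We have $\nu=6pq\{1+o_p(1)\}$, and Bernstein's inequality gives $\max_j|y_j|\pto0$. If $\max_j|y_j|\le\frac12$, the equation $x=p^{-1}\sum_j(1+x^2y_j^2)^{1/2}$ has a solution in $[1,2]$. So $\hat\beta$ exists with probability tending to one, and $\hat b_j=xy_j\{1+o_p(1)\}$ uniformly in $j$.

The variable $A_j(1)/\sqrt q$ has variance two and is asymptotically normal. The increment $A_j(3)-A_j(1)$ is centred and independent of $z_j$. Chebyshev's inequality over the $p$ independent groups gives
$$\frac1{p\sqrt q}\sum_jz_jA_j(3)\pto\frac2{\sqrt\pi}>1,\qquad\frac1{p\sqrt q}\sum_j|A_j(3)|=O_p(1).$$
Hence $p^{-1}\sum_jz_j\hat b_j\ge1/(6\sqrt q)$ with probability tending to one. Finally, $S_0(t,\hat\beta)$ equals $n'x$ for $t\le1$ and $n'x\exp(\varepsilon p^{-1}\sum_jz_j\hat b_j)$ for $t>1$. Since $x\ge1$, with probability tending to one
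$$\hat\Lambda_0(2)\le\frac{N(1)}{n'}+\frac{N(2)-N(1)}{n'}e^{-\varepsilon/(6\sqrt q)}\le2-\frac{\varepsilon}{12\sqrt q}+O_p(n^{-1/2}).$$
The claim follows because $\varepsilon\sqrt{n/q}\ge\varepsilon\sqrt{2p}\to\infty$.
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andersen, P.~K., Borgan, \O., Gill, R.~D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\item Andersen, P.~K. and Gill, R.~D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.
\item Beyersmann, J., Di Termini, S. and Pauly, M. (2013). Weak convergence of the wild bootstrap for the Aalen--Johansen estimator of the cumulative incidence function of a competing risk. \emph{Scand. J. Stat.} 40, 387--402.
\item Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale Dynamics}. Springer.
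\item Chang, W. and Kuchibhotla, A.~K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Cox, D.~R. (1972). Regression models and life-tables. \emph{J. R. Stat. Soc. B} 34, 187--220.
\item Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{International Conference on Machine Learning}.
\item Diaconis, P. and Freedman, D. (1999). Iterated random functions. \emph{SIAM Rev.} 41, 45--76.
\item Dietrich, M.~T., Dobler, D. and de Gunst, M.~C.~M. (2023). Wild bootstrap for counting process-based statistics. arXiv:2310.17308.
\item Dobler, D., Pauly, M. and Scheike, T.~H. (2018). Wild bootstrap based confidence bands for multiplicative hazards models. arXiv:1808.00242.
\item Doob, J.~L. (1949). Heuristic approach to the Kolmogorov--Smirnov theorems. \emph{Ann. Math. Statist.} 20, 393--403.
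\item Fang, E.~X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. \emph{J. R. Stat. Soc. B} 79, 1415--1437.
\item Fang, Y., Xu, J. and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. \emph{J. Mach. Learn. Res.} 19.
\item Freedman, D.~A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.
\item Hall, W.~J. and Wellner, J.~A. (1980). Confidence bands for a survival curve from censored data. \emph{Biometrika} 67, 133--143.
\item Jain, P., Kowshik, S., Nagaraj, D. and Netrapalli, P. (2021a). Streaming linear system identification with reverse experience replay. \emph{Advances in Neural Information Processing Systems} 34.
\item Jain, P., Kowshik, S., Nagaraj, D. and Netrapalli, P. (2021b). Near-optimal offline and streaming algorithms for learning non-linear dynamical systems. \emph{Advances in Neural Information Processing Systems} 34.
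\item Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{Ann. Statist.} 50. arXiv:2011.03789.
\item Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. \emph{Conference on Learning Theory}.
\item Lin, D.~Y., Fleming, T.~R. and Wei, L.~J. (1994). Confidence bands for survival curves under the proportional hazards model. \emph{Biometrika} 81, 73--81.
\item Lin, D.~Y., Wei, L.~J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. \emph{Biometrika} 80, 557--572.
\item Lin, L., Khamaru, K. and Wainwright, M.~J. (2025). Semiparametric inference based on adaptively collected data. \emph{Ann. Statist.} 53.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M.~J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
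\item Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. \emph{Advances in Neural Information Processing Systems} 36.
\item Polyak, B.~T. and Juditsky, A.~B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 838--855.
\item Propp, J.~G. and Wilson, D.~B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms} 9, 223--252.
\item Stefanski, L.~A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.
\item Zhang, X., Zhou, H. and Ye, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.
\end{list}
\endgroup

\end{document}
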